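# A Fourth-Power Limit for Data-Adaptive Principal Component Analysis: Bias of the Composite Asymmetric Huber Function

Claude

*Autonomous unpublished manuscript*

This article determines for how many observations $n$ a Huber-type principal component analysis (PCA) of $p$ variables behaves like ordinary PCA of pseudo data. We assume a known, fixed number of strong bounded factors, iid errors with a finite mean and a smooth density, and a loss common to all observations, with $\log n=o(p)$ and $\log p=o(n)$. The errors and the loss may be asymmetric. The loadings of the global minimizer have a bias equal, to leading order, to $p^{-2}$ times an explicit cubic function of the true loadings. There is no term of order $1/p$. Consequently, the equivalence holds for $n=o(p^4)$, and this range is exact whenever the cubic term stays away from zero. We verify the latter condition for Gaussian errors and suitable loadings in two cases: Huber's loss with any tuning constant, and the composite loss of Lim and Oh with any common weights and a small tuning constant. We also give a Gaussian example in which their observation-specific weights make the loadings inconsistent.

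**Key Words:** Composite asymmetric Huber function; Factor model; Incidental parameters; Lower bound; Pseudo data.

## 1. INTRODUCTION

### 1.1 BACKGROUND

Suppose that a $p\times n$ data matrix follows the fixed effect model

$$x_{ij}=\mu_i+a_i^T\xi_j+e_{ij},\tag{1}$$

where the loadings $a_i\in\mathbb R^q$ and the scores $\xi_j\in\mathbb R^q$ are the rows of matrices $A$ and $\Xi$. A Huber-type PCA solves

$$\min_{\mu,A,\Xi}\ \sum_{j=1}^n\sum_{i=1}^p\rho(x_{ij}-\mu_i-a_i^T\xi_j)\tag{2}$$

for a convex loss $\rho$ with bounded derivative $\psi$.

Lim and Oh (2016) proposed a data-adaptive PCA (DPCA) in which $\rho$ is a weighted sum of asymmetric Huber functions. Following Huber (1973), they related it to ordinary PCA of pseudo data, in which each error $e_{ij}$ is replaced by a multiple of $\psi(e_{ij})$. Their Theorem 1 concerns the scores. It assumes $n\epsilon q^2\to0$, where $\epsilon\ge q/p$ is the largest diagonal element of the projection onto the loading space. This forces $n=o(p)$.

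Later work has treated the loadings, which are the main output of the method. He et al. (2023) proved their asymptotic normality for Huber's loss when $n\asymp p$, with symmetric errors of finite variance and compact parameter sets. Chen, Dolado, and Gonzalo (2021) did so for a smoothed quantile loss, also with $n\asymp p$. For ordinary PCA (Bai 2003) and likelihood-based factor models (Wang 2022), the conditions are of the type $n=o(p^2)$. These results allow heterogeneous errors. To our knowledge, neither a range beyond $n=o(p^2)$ nor a matching lower bound is available for (2), even with iid errors.

### 1.2 MOTIVATION AND MAIN IDEA

Each score is estimated from only $p$ numbers, so (2) is an incidental parameter problem in the sense of Neyman and Scott (1948). One would expect a bias of order $1/p$, which overtakes the sampling error $n^{-1/2}$ at $n\asymp p^2$. On the other hand, ordinary PCA has no such bias when the errors are iid. We show that, for iid errors with a smooth density, the Huber-type PCA lies between the two: its bias is of order $p^{-2}$, and the critical sample size is $p^4$.

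The reason is as follows. Fitting a score to pure noise lowers the criterion, and the estimator is drawn toward loading spaces for which this gain is large. To first order, the expected gain is the same for all $q$-dimensional spaces with small leverages. Only the next term depends on the space, because an entrywise loss is not rotation invariant. We compute the resulting bias by deleting one and then two variables from a single observation. The computation allows $\psi'$ to have jumps, as the asymmetric Huber function requires. Deletion arguments of this kind were used for robust regression by El Karoui et al. (2013), and formal expansions of M-estimates go back to Huber (1973).

Section 2 states the expansion and the range of the equivalence. Section 3 gives examples in which the lower bound is attained and treats the weights of DPCA. All proofs follow Section 4.

## 2. BIAS OF DATA-ADAPTIVE PCA

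### 2.1 COMPOSITE ASYMMETRIC HUBER FUNCTION

Let $H_c(u)=u^2/(2c)$ for $|u|\le c$ and $H_c(u)=|u|-c/2$ otherwise. The asymmetric Huber function is

$$\rho_{\tau,c}(u)=|\tau-1\{u<0\}|\,H_c(u).$$

DPCA uses $\sum_kw_k\rho_{\tau_k,c}$ with $\tau_k=k/20$, $k=1,\dots,19$, and nonnegative weights that sum to one. Since $\rho_{\tau,c}$ is affine in $\tau$,

$$\sum_kw_k\rho_{\tau_k,c}=\rho_{\bar\tau,c},\qquad \bar\tau=\sum_kw_k\tau_k\in[0.05,0.95].\tag{3}$$

Thus the weights matter only through $\bar\tau$, although Lim and Oh distinguish the two sides of (3). In this section the weights are nonrandom and common to all observations.

### 2.2 EXPANSION OF THE LOADINGS

We make the following assumptions.

**(A1)** The rank $q$ is fixed and known, and $\mu,A,\Xi$ are nonrandom, with $A^TA=pI_q$ and $\sum_j\xi_j=0$. For a constant $M$, we have $|a_i|,|\xi_j|\le M$, and the eigenvalues of $\Sigma=\Xi^T\Xi/n$ are at least $1/M$.

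**(A2)** The loss $\rho$ is fixed and convex. Its derivative $\psi$ is bounded and absolutely continuous, and $\psi'$ has bounded variation.

**(A3)** The $e_{ij}$ are iid copies of a variable $e$ with $E|e|<\infty$. Its density $f$ is fixed and has four integrable derivatives. Moreover, $E\psi(e)=0$ and $E\psi'(e)=1$.

**(A4)** $n,p\to\infty$, $\log n=o(p)$, and $\log p=o(n)$.

Assumption (A2) holds for every $\rho_{\tau,c}$ with $c>0$. If $f>0$, the two identities in (A3) can then be arranged by moving a constant from $e$ to $\mu$ and rescaling $\rho$.

Let $\hat A$ span the loading space of any measurable global minimizer of (2). Let $\tilde A$ span the leading $q$-dimensional eigenspace of the sample covariance matrix of the pseudo data

$$\tilde x_{ij}=\mu_i+a_i^T\xi_j+\psi(e_{ij}).$$

As in Huber (1973), the errors are scaled by $1/E\psi'(e)$; Lim and Oh use the factor $1/2$. We choose the bases so that $A^T\hat A=A^T\tilde A=pI_q$, which is possible with probability tending to one. For a matrix $U$ with $p$ rows, put $\operatorname{rms}(U)=p^{-1/2}\|U\|_F$.

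Define the constants

$$v=E\psi^2,\qquad \zeta=E\psi^3,\qquad \alpha=E\psi\psi',\qquad \nu=E\psi^2\psi',$$

$$\beta=\int\psi f'',\qquad \kappa=-\int\psi f''',\qquad \vartheta=\tfrac12\int\psi^2f'',\qquad \lambda=\alpha-\tfrac12\beta v,$$

where $\psi$ and $\psi'$ are evaluated at $e$ in the expectations. Put

$$K_1=2v\vartheta-2\nu-\tfrac12\kappa v^2+2\lambda^2,\qquad K_2=\beta\zeta+3\alpha^2-6\alpha\beta v+\tfrac32\beta^2v^2.$$

Let $\Gamma=(\gamma_{ik})=AA^T/p$ and $T(a)=p^{-1}\sum_k(a_k^Ta)^2a_k$. The bias matrix is

$$B=(I-\Gamma)N,\qquad\text{where $N$ has rows }\ K_1|a_i|^2a_i+K_2T(a_i).\tag{4}$$

**Theorem 1.** *Assume (A1)–(A4), and let $\Psi=(\psi(e_{ij}))$. Then*

$$\hat A-A=\Big(\frac1n\Psi\Xi+\frac1{p^2}B\Big)\Sigma^{-1}+R,\qquad \tilde A-A=\frac1n\Psi\Xi\Sigma^{-1}+\tilde R,$$

*where $\operatorname{rms}(R)=o_P(n^{-1/2}+p^{-2})$ and $\operatorname{rms}(\tilde R)=o_P(n^{-1/2})$. The bound for $R$ also holds for its $i$th row, for any nonrandom sequence of indices $i$.*

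The matrix $p^{-2}B$ is the gradient with respect to $A$ of

$$\frac{K_1}4\sum_i\gamma_{ii}^2+\frac{K_2}6\sum_{i,k}\gamma_{ik}^3,\qquad \Gamma=A(A^TA)^{-1}A^T.$$

If both $\rho$ and $f$ are even, then $K_2=0$, and the loss acts as a small quartimax reward or penalty. The same two sums occur in Bartlett corrections for regression (Cordeiro 1983).

### 2.3 RANGE OF THE PSEUDO DATA EQUIVALENCE

We call the two methods *equivalent* if $\operatorname{rms}(\hat A-\tilde A)/\operatorname{rms}(\tilde A-A)\to0$ in probability. Put $b_*=\operatorname{rms}(B\Sigma^{-1})$.

**Corollary 1.** *Under (A1)–(A4),*

$$\operatorname{rms}(\hat A-A)^2=\frac{v\operatorname{tr}\Sigma^{-1}}n+\frac{b_*^2}{p^4}+o_P\Big(\frac1n+\frac1{p^4}\Big).$$

*(i) If $n=o(p^4)$, the methods are equivalent, and $(n/v)^{1/2}\Sigma^{1/2}(\hat a_i-a_i)\to N(0,I_q)$ in distribution.*

*(ii) If $\liminf b_*>0$, the methods are equivalent only if $n=o(p^4)$. If in addition $n/p^4\to\infty$, then $\operatorname{rms}(\hat A-A)=\{1+o_P(1)\}b_*p^{-2}$.*

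In the last case, additional observations do not improve the loadings. With Gaussian errors, ordinary PCA still has error $O_P(n^{-1/2})$, so the efficiency of (2) relative to it tends to zero.

Global optimality enters the proof only through uniform consistency. Theorem 1 therefore applies to every uniformly consistent stationary point of (2). This includes any such fixed point of the pseudo data iteration run at rank $q$.

## 3. EXAMPLES

### 3.1 GAUSSIAN ERRORS WITH COMMON WEIGHTS

**Proposition 1.** *Let $\rho$ be proportional to $\rho_{\tau,c}$, and let the errors be normal with variance $\sigma^2$, normalized as in (A3).*

*(i) If $\tau=1/2$, then $K_1>0$ for all $c,\sigma>0$.*

*(ii) There is $c_0>0$ such that, if $c/\sigma\le c_0$, then $(K_1,K_2)\ne(0,0)$ for every $\tau\in[0.05,0.95]$.*

*(iii) Assume (A1) with $q=1$. Suppose that the empirical distribution of the $a_i$ converges to a law with a nonzero third moment and at least three nonzero support points. If $(K_1,K_2)\neq(0,0)$, then $\liminf b_*>0$.*

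For instance, the loadings may take three values in the ratio $1:2:3$, equally often. For $\tau=1/2$, $c=1.345$, and $\sigma=1$, formula (S12) gives $K_1\approx0.104$. By (3) and part (ii), there are Gaussian models in which no choice of common weights extends the range $n=o(p^4)$.

### 3.2 WEIGHTS ESTIMATED FROM EACH OBSERVATION

In practice, DPCA gives observation $j$ its own weights $w_{j,k}\propto\hat f_j(\hat F_j^{-1}(\tau_k))$. Here $\hat f_j$ is the Gaussian kernel density estimate computed from $x_{1j},\dots,x_{pj}$, and $\hat F_j$ is its distribution function. These weights respond to skewness of the signal as well as skewness of the noise. The resulting bias need not tend to zero.

**Proposition 2.** *In (1), let $q=1$, $\mu=0$, and $e_{ij}\sim N(0,1)$ independently. Let $\xi_j=\pm1$ equally often. Let $a_i=-s$ for four fifths of the variables and $a_i=4s$ for the rest, where $s$ is a sufficiently large constant. Fix $c>0$, assume (A4), and use a nonrandom bandwidth $h\to0$ with $ph^2\to\infty$. Then the angle between $A$ and the loading vector of any global minimizer of the DPCA criterion converges in probability to a positive constant. Ordinary PCA is consistent.*

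## 4. CONCLUDING REMARKS

For iid errors and common weights, the pseudo data interpretation of the loadings holds up to $n=o(p^4)$ and, in general, no further. The exponent relies on the errors having a common distribution. We have not treated heterogeneous errors, weak factors, a growing rank, or the unsmoothed quantile loss.

The result concerns loadings, and the corresponding statement for sums of scores does not extend in the same way. With $A$ and $\mu$ known, expansion (S5) shows that an estimated score and its pseudo data version differ in mean by $-\lambda p^{-2}\sum_k|a_k|^2a_k+o(1/p)$. This is the classical bias of Huber (1973). With unit-norm loading vectors, it accumulates to order $n/\sqrt p$ over $n$ observations, unless its coefficient vanishes.

## SUPPLEMENTARY MATERIALS: PROOFS

### S.1 PRELIMINARIES

Below, $C$ and $c_1$ are positive constants that may change from line to line. Take $\psi'$ right continuous, and let $\omega_s(x)$ be the mass of $|d\psi'|$ on $[x-s,x+s]$. If $|d|\le s$ and $y$ has a density bounded by a constant, then

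$$|\psi'(x-d)-\psi'(x)|\le\omega_s(x),\qquad|\psi(x-d)-\psi(x)+d\psi'(x)|\le s\,\omega_s(x),\qquad E\omega_s(y)\le Cs.\tag{S1}$$

Analogous bounds hold for $\psi^2$, whose derivative also has bounded variation. Taylor expansion of $f$ in $\int\phi(x)f(x+u)\,dx$, for bounded $\phi$, gives

$$\begin{aligned}E\psi(e-u)&=-u+\tfrac12\beta u^2-\tfrac16\kappa u^3+O(u^4),& E\psi'(e-u)&=1-\beta u+\tfrac12\kappa u^2+O(|u|^3),\\ E\psi^2(e-u)&=v-2\alpha u+\vartheta u^2+O(|u|^3),& E(\psi\psi')(e-u)&=\alpha-\vartheta u+O(u^2).\end{aligned}\tag{S2}$$

We use two standard bounds for a $p\times n$ matrix $X$ with iid centered entries of variance $v$ that are bounded or Gaussian (Vershynin 2018, chap. 4):

$$E\|X\|_{\rm op}=O(\sqrt n+\sqrt p),\qquad\|XX^T/n-vI\|_{\rm op}=O_P\big(\sqrt{p/n}+p/n\big).\tag{S3}$$

### S.2 UNIFORM CONSISTENCY

**Lemma 1.** *Under (A1)–(A4), with probability tending to one the fitted matrix of a global minimizer can be written as $\hat\mu1^T+\hat A\hat\Xi^T$, where*

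$$\max_i(|\hat\mu_i-\mu_i|+|\hat a_i-a_i|)+\max_j|\hat\xi_j-\xi_j|=o_P(1).$$

**Proof.** *Step 1: average error of the fit.* By (S2), $\psi$ takes both signs, so

$$\rho(e-d)-\rho(e)\ge c_1|d|-C(1+|e|).\tag{S4}$$

The set of fitted matrices is closed, so a minimizer exists. The function $\Lambda(d)=E\{\rho(e-d)-\rho(e)\}$ is convex, with $\Lambda'(0)=0$ and $\Lambda''(0)=1$. Hence $\Lambda(d)\ge c_1\min(d^2,|d|)$.

Let $D$ be the fitted matrix minus the true one, and let $\|\cdot\|_1$ be the entrywise norm. Then $\operatorname{rank}D\le2q+1$ and $\sum_{i,j}\{\rho(e_{ij}-D_{ij})-\rho(e_{ij})\}\le0$. By (S4), $\|D\|_1\le Cnp$ with probability tending to one.

Take an Auerbach basis $u_1,u_2,\dots$ of the column space of $D$ for the norm $p^{-1}\|\cdot\|_1$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $|D_{ij}|\le U_iV_j$, where $U_i=\sum_l|u_{li}|$ and $V_j=p^{-1}\sum_i|D_{ij}|$ have bounded averages. For fixed $t$, put $\mathcal S=\{i:U_i\le t\}\times\{j:V_j\le t\}$. Its complement has at most $Cnp/t$ elements.

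The matrix $D1_{\mathcal S}$ has nuclear norm at most $Ct^2\sqrt{np}$. We apply symmetrization, the contraction inequality for Lipschitz functions (Ledoux and Talagrand 1991, Theorem 4.12), and (S3). Uniformly over this nuclear norm ball, the sum of the loss increments differs from its mean by $O_P\{t^2\sqrt{np}(\sqrt n+\sqrt p)\}=o_P(np)$.

On the complement of $\mathcal S$ we use (S4) and

$$\sum_{\mathcal S^c}(1+|e_{ij}|)\le(1+\sqrt t)|\mathcal S^c|+\sum_{i,j}|e_{ij}|1\{|e_{ij}|>\sqrt t\}\le\{\varepsilon_t+o_P(1)\}np,$$

where $\varepsilon_t\to0$ as $t\to\infty$. Together these bounds give $\sum_{i,j}\min(D_{ij}^2,|D_{ij}|)\le\{C\varepsilon_t+o_P(1)\}np$. Letting $t\to\infty$, we obtain $\|D\|_1=o_P(np)$.

*Step 2: factorization.* Let $\hat\mu$ contain the row means of the fit, and let $\hat G$ be the fit with these means removed. Then $\operatorname{rank}\hat G\le q$ and $\|\hat G-A\Xi^T\|_1\le2\|D\|_1$. Put $\hat A=\hat G\Xi\Sigma^{-1}/n$ and $Q=A^T\hat A/p=I+o_P(1)$. As $\hat A$ has rank $q$, it spans the column space of $\hat G$. Therefore $\hat G=\hat A\hat\Xi^T$ with $\hat\Xi^T=Q^{-1}A^T\hat G/p$. The averages of $|\hat\mu_i-\mu_i|$, $|\hat a_i-a_i|$, and $|\hat\xi_j-\xi_j|$ are all $o_P(1)$.

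*Step 3: uniformity.* Each $\hat\xi_j$ minimizes a convex function with $\hat\mu,\hat A$ held fixed. Since $\psi$ is bounded and Lipschitz, the negative gradient of this function at $\xi_j+t$, divided by $p$, is

$$p^{-1}\sum_ia_i\psi(e_{ij}-a_i^Tt)+o_P(1)=p^{-1}\sum_ia_iE\psi(e-a_i^Tt)+o_P(1),$$

uniformly in $j$ and $|t|\le1$. The equality uses Hoeffding's inequality, a finite net, and $\log n=o(p)$. The inner product of the last sum with $t$ is at most $-c_1|t|^2$. Convexity now gives $\max_j|\hat\xi_j-\xi_j|=o_P(1)$. The same argument applies to the rows, with regressors $z_j=(1,\xi_j^T)^T$ and $\log p=o(n)$. It needs only the average bound on $|\hat\xi_j-\xi_j|$. ∎

### S.3 THE BIAS FROM ONE OBSERVATION

Let $e_1,\dots,e_p$ be iid with density $f$. For $m\in\mathbb R^p$, let $\delta$ be a measurable minimizer of $\sum_k\rho(e_k-m_k-a_k^Tt)$ over $|t|\le1$. Put $r_k=e_k-m_k-a_k^T\delta$, and let $B_i$ be the $i$th row of $B$.

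**Lemma 2.** *There is a nonrandom $m$ with $\|m\|_\infty=O(1/p)$ such that $E|\delta|^2\to0$ and, uniformly in $i$,*

$$E\psi(r_i)=o(p^{-2}),\qquad E\{\psi(r_i)\delta\}=p^{-2}B_i+o(p^{-2}).$$

**Proof.** Write $Z=\tilde O(p^{-s})$ if $P(|Z|>p^{-s+\varepsilon})=O(p^{-L})$ for all $\varepsilon,L>0$, uniformly in the indices and in $\|m\|_\infty\le C/p$. The variables whose means we take are bounded, so such bounds pass to expectations.

*Step 1: expansion of $\delta$.* Define

$$Y=\frac1p\sum_ka_k\psi(e_k),\qquad J=\frac1p\sum_ka_ka_k^T\{\psi'(e_k)-1\},\qquad\mathcal T(t)=\frac1p\sum_k(a_k^Tt)a_ka_k^T.$$

Then $Y$ and $J$ are $\tilde O(p^{-1/2})$, and $T(t)=\mathcal T(t)t$. For any possibly random $t=\tilde O(p^{-1/2})$,

$$H(t):=\frac1p\sum_ka_ka_k^T\psi'(e_k-m_k-a_k^Tt)=I+J-\beta\mathcal T(t)+\tilde O(p^{-3/4}).$$

Indeed, for fixed $u$, the difference $\psi'(e-u)-\psi'(e)$ has mean $-\beta u+O(u^2)$ and variance $O(|u|)$. We apply Bernstein's inequality on a net of mesh $1/p$. Between net points, (S1) and the same inequality bound the change in $H$ by $\tilde O(1/p)$.

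The score function satisfies

$$\frac1p\sum_ka_k\psi(e_k-m_k-a_k^Tt)=Y-\frac{A^Tm}p-\int_0^1H(\theta t)\,d\theta\;t+\tilde O(p^{-3/2}).$$

By convexity, outside an event of probability $O(p^{-L})$, $\delta$ is a zero of this function. Moreover $\delta=\tilde O(p^{-1/2})$, and

$$\delta=Y+Z+\tilde O(p^{-5/4}),\qquad Z=-JY+\tfrac12\beta T(Y)-A^Tm/p=\tilde O(p^{-1}).\tag{S5}$$

The same statements hold after deleting one or two variables.

Fix $i$ and write $a=a_i$. Let $\delta'$ and $W'$ be $\delta$ and $W=J-\beta\mathcal T(Y)$ computed without variable $i$. Put

$$u=a^T\delta',\qquad y=e_i-m_i-u,\qquad\Delta=\delta-\delta'.$$

Subtracting the two score equations gives $(I+F)\Delta=a\psi(r_i)/p$, where

$$F=-\frac{aa^T}p+\frac1p\sum_{k\ne i}a_ka_k^T(w_k-1),\qquad w_k=\int_0^1\psi'\{e_k-m_k-a_k^T(\delta'+\theta\Delta)\}\,d\theta.$$

Since $F=W'+\tilde O(p^{-3/4})$,

$$\begin{aligned}\Delta&=p^{-1}(I-F+W'^2)a\psi(r_i)+\tilde O(p^{-9/4})\\&=p^{-1}(I-W')a\psi(y)+\tilde O(p^{-7/4}).\end{aligned}\tag{S6}$$

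In particular, $E\Delta=\tilde O(p^{-3/2})$. Also $r_i=y-a^T\Delta$, and $y$ has a bounded density given the other errors. By (S1), we may replace $\psi(r_i)$ by $\psi(y)-\psi'(y)a^T\Delta$. Apart from a negligible event, the absolute error has conditional mean $O(p^{-2})$. The same applies to $\psi^2(r_i)$.

*Step 2: choice of $m$.* Let $\gamma=(\gamma_{11},\dots,\gamma_{pp})^T$ and $\Phi(m)=(E\psi(r_i))_{i\le p}$. We have $Eu^2=v\gamma_{ii}+\tilde O(p^{-3/2})$. Thus (S2) and (S6) give, entrywise,

$$\Phi(m)=-(m+\lambda\gamma+AE\delta)+\tilde O(p^{-3/2}).\tag{S7}$$

The score equation gives $A^T\Phi(m)=O(p^{-L})$ for every $L$.

The map $\Phi$ is continuous. Indeed, $\rho$ must be affine between the residuals of any two minimizers, so all minimizers have the same $\psi(r_i)$; and limits of minimizers are minimizers. Consider

$$x\mapsto x+(I-\Gamma)\Phi(x-\lambda\gamma)\quad\text{on}\quad\{x:A^Tx=0,\ \|x\|_\infty\le1/p\}.$$

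The absolute row sums of $\Gamma$ are at most $M^2$. By (S7), the values of the map are therefore $\tilde O(p^{-3/2})$, and it sends the set into itself for large $p$. Take a fixed point $x$, by Brouwer's theorem, and put $m=x-\lambda\gamma$. Then

$$\Phi(m)=O(p^{-L}),\qquad m_i=-\lambda\gamma_{ii}+\tilde O(p^{-3/2}),\qquad E\delta=\tilde O(p^{-3/2}).\tag{S8}$$

The last bound also holds after deleting one or two variables, by (S6).

*Step 3: moments of $\delta'$.* Put $t_{rst}=p^{-1}\sum_ka_{kr}a_{ks}a_{kt}$. Directly from the definitions,

$$EY_rY_s=\frac vp1\{r=s\},\qquad EJ_{rs}Y_t=\frac{\alpha t_{rst}}p,\qquad EY_rY_sY_t=\frac{\zeta t_{rst}}{p^2}.$$

Fourth moments of $(Y,J)$ are sums over pairings, up to $O(p^{-3})$. Hence

$$\operatorname{cov}(Z_r,Y_sY_t)=(\beta v^2-2\alpha v)t_{rst}/p^2+O(p^{-3})=-2\lambda vt_{rst}/p^2+O(p^{-3}).$$

Also $EZ=\tilde O(p^{-5/4})$, by (S5) and (S8). Deleting a variable does not affect these estimates at the precision needed. Up to $\tilde O(p^{-9/4})$, we obtain

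$$E(u^2\delta')=\frac{\zeta-6\lambda v}{p^2}T(a),\qquad E(u^3\delta')=\frac{3v^2}{p^2}|a|^2a.$$

We also have $E\{(a^TW'a)\delta'\}=(\alpha-\beta v)T(a)/p+\tilde O(p^{-3/2})$.

Integrating (S6) over $e_i$ first gives $E\Delta\delta'^T=-vaa^T/p^2$ and $E\Delta\Delta^T=vaa^T/p^2$, up to $\tilde O(p^{-9/4})$. Therefore

$$E\delta'\delta'^T=E\delta\delta^T+vaa^T/p^2+\tilde O(p^{-9/4}).$$

*Step 4: decomposition.* Write

$$E\{\psi(r_i)\delta\}=E\{\psi(y)\delta'\}+E[\{\psi(r_i)-\psi(y)\}\delta']+E\{\psi(r_i)\Delta\}=:S_1+S_2+S_3.$$

Let $\equiv$ denote equality up to $\tilde O(p^{-9/4})$ and a term $\Omega a_i$, where the matrix $\Omega$ does not depend on $i$. By (S2), (S8), and Step 3,

$$\begin{aligned}S_1&\equiv E\{(-u+\beta m_iu+\tfrac12\beta u^2-\tfrac16\kappa u^3)\delta'\}\\&\equiv p^{-2}\{-(v+\beta\lambda v+\tfrac12\kappa v^2)|a|^2a+\tfrac12\beta(\zeta-6\lambda v)T(a)\},\\[4pt]S_2&\equiv-p^{-1}E\{(\alpha-\vartheta u)(|a|^2-a^TW'a)\delta'\}\\&\equiv p^{-2}\{\vartheta v|a|^2a+\alpha(\alpha-\beta v)T(a)\}.\end{aligned}\tag{S9}$$

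For $S_3$, use the first line of (S6). Its $W'^2$ term contributes $p^{-1}vE(W^2)a\equiv0$, so

$$S_3\equiv p^{-1}E\{\psi^2(r_i)(I-F)\}a.$$

Linearizing $\psi^2(r_i)$ and using (S2) and (S8), we get

$$E\psi^2(r_i)=v+(2\alpha\lambda+\vartheta v-2\nu)\gamma_{ii}+\tilde O(p^{-3/2}).$$

Step 5 will show that, for $k\ne i$,

$$E\{\psi^2(r_i)(w_k-1)\}=\chi_k+(2\alpha\beta v-2\alpha^2-\tfrac12\beta\zeta)\gamma_{ik}+\tilde O(p^{-3/2}),\tag{S10}$$

where $\chi_k=O(1/p)$ does not depend on $i$. Since $p^{-1}\sum_k\gamma_{ik}a_ka_k^Ta=T(a)/p$, it follows that

$$S_3\equiv p^{-2}\{(v+2\alpha\lambda+\vartheta v-2\nu)|a|^2a+(2\alpha^2-2\alpha\beta v+\tfrac12\beta\zeta)T(a)\}.\tag{S11}$$

Adding (S9) and (S11) gives

$$E\{\psi(r_i)\delta\}\equiv p^{-2}\{K_1|a|^2a+K_2T(a)\}.$$

By the score equation, $\sum_ia_iE\{\psi(r_i)\delta^T\}=O(p^{-L})$. Applying $I-\Gamma$ to the matrix with rows $E\{\psi(r_i)\delta\}$ thus changes it negligibly and removes the terms $\Omega a_i$. This yields $p^{-2}B+\tilde O(p^{-9/4})$, as required.

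*Step 5: proof of (S10).* Let $\delta''$ be computed without variables $i$ and $k$. For $l=i,k$, put $u_l=a_l^T\delta''$ and $y_l=e_l-m_l-u_l$. Given $\delta''$, the variables $y_i$ and $y_k$ are independent. Apply (S6) twice. Up to $\tilde O(p^{-3/2})$, the residual $r_i$ and the argument of $\psi'$ in $w_k$ are, respectively,

$$y_i-\gamma_{ii}\psi(y_i)-\gamma_{ik}\psi(y_k)\qquad\text{and}\qquad y_k-\gamma_{kk}\psi(y_k)-\theta\gamma_{ik}\psi(y_i).$$

The second expression has a bounded density given $\delta''$ and $y_i$. By (S1), dropping the remainders changes the left side of (S10) by $\tilde O(p^{-3/2})$. Let $\bar w_k$ be the resulting version of $w_k$.

For $s=O(1/p)$, the increasing function $x\mapsto x-\gamma_{kk}\psi(x)-s$ equals $z$ at $x=z+\gamma_{kk}\psi(z)+s+O(p^{-2})$. Write $\psi'(x)=\psi'(-\infty)+\int1\{x\ge z\}\,d\psi'(z)$. As $f$ is bounded and Lipschitz, the conditional mean of $\psi'\{y_k-\gamma_{kk}\psi(y_k)-s\}-\psi'(y_k)$ is

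$$-\int\{\gamma_{kk}\psi(z)+s\}f(z+m_k+u_k)\,d\psi'(z)+O(p^{-2}).$$

Now $\int f\,d\psi'=\beta$. Taking $s=\theta\gamma_{ik}\psi(y_i)$ and integrating over $\theta$, we find from (S2) that

$$E(\bar w_k-1\mid\delta'',y_i)=-\beta(m_k+u_k)+\tfrac12\kappa u_k^2-\gamma_{kk}\int\psi f\,d\psi'-\tfrac12\beta\gamma_{ik}\psi(y_i)+\tilde O(p^{-3/2}).$$

Multiply by $\psi^2(y_i)$, whose conditional mean is $v-2\alpha u_i+\tilde O(1/p)$. Up to $\tilde O(p^{-3/2})$, we have $Eu_k=0$, $Eu_k^2=v\gamma_{kk}$, and $Eu_iu_k=v\gamma_{ik}$. Hence

$$E\{\psi^2(y_i)(\bar w_k-1)\}=\chi_k+(2\alpha\beta v-\tfrac12\beta\zeta)\gamma_{ik}+\tilde O(p^{-3/2}),$$

where $\chi_k=v\{-\beta m_k+\tfrac12\kappa v\gamma_{kk}-\gamma_{kk}\int\psi f\,d\psi'\}$.

Finally, the linear term of $\psi^2(r_i)-\psi^2(y_i)$ is $-2(\psi\psi')(y_i)\{\gamma_{ii}\psi(y_i)+\gamma_{ik}\psi(y_k)\}$, which is $O(1/p)$. In its product with $\bar w_k-1$, (S1) lets us replace $y_i,y_k,\bar w_k$ by $e_i,e_k,\psi'(e_k)$, at a cost of $\tilde O(p^{-3/2})$ in mean. The resulting mean is $-2\alpha^2\gamma_{ik}$. This proves (S10) and the lemma. ∎

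### S.4 PROOFS OF THEOREM 1 AND COROLLARY 1

*Comparison point.* Take $m$ from Lemma 2. Let $\delta_j$ and $r_{ij}$ be the quantities of that lemma computed from column $j$. The argument in Step 3 of Lemma 1 gives $\max_j|\delta_j|=o_P(1)$. Thus, with probability tending to one, $\sum_ia_i\psi(r_{ij})=0$ for all $j$.

In the representation of Lemma 1, replace $(\hat A,\hat\xi_j)$ by $(\hat AQ^{-1},Q\hat\xi_j)$. Then replace $(\hat\mu,\hat\xi_j)$ by $(\hat\mu-\hat At,\hat\xi_j+t)$, where $t=A^T(\hat\mu-\mu-m)/p$. Neither change affects the fit or uniform consistency. Put

$$\theta_i=\begin{pmatrix}\hat\mu_i-\mu_i-m_i\\\hat a_i-a_i\end{pmatrix},\qquad V_j=\hat\xi_j-\xi_j-\delta_j,\qquad\hat z_j=\begin{pmatrix}1\\\hat\xi_j\end{pmatrix}.$$

The matrix $\Theta$ with rows $\theta_i$ now satisfies $A^T\Theta=0$. If $\hat r_{ij}$ are the fitted residuals, then

$$\psi(r_{ij})-\psi(\hat r_{ij})=w_{ij}(\theta_i^T\hat z_j+a_i^TV_j),$$

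where $w_{ij}$ is the average of $\psi'$ between the two residuals.

*The slopes $w_{ij}$.* There is a nonrandom $\eta\to0$ such that, with probability tending to one, both residuals lie within $\eta$ of $e_{ij}$ for all $i,j$. Then $|w_{ij}-\psi'(e_{ij})|\le\omega_\eta(e_{ij})$. By (S1), Hoeffding's inequality, and (A4), the row and column averages of $\omega_\eta(e_{ij})$ are uniformly $o_P(1)$.

The squared operator norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. Together with (S3), this shows that the matrices $(w_{ij}-1)$ and $(\psi(r_{ij}))$ have operator norm $o_P(\sqrt{np})$. By Hoeffding's inequality again, uniformly in $j$ and $i$,

$$\frac1p\sum_iw_{ij}\hat a_ia_i^T=I+o_P(1),\qquad\frac1n\sum_jw_{ij}\hat z_j\hat z_j^T=S+o_P(1),\qquad S=\operatorname{diag}(1,\Sigma).$$

*Column equations.* From $\sum_i\hat a_i\psi(\hat r_{ij})=0$ and $A^T\Theta=0$,

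$$\Big(\sum_iw_{ij}\hat a_ia_i^T\Big)V_j=\sum_i(\hat a_i-a_i)\psi(r_{ij})-\sum_i\{(w_{ij}-1)\hat a_i+(\hat a_i-a_i)\}\theta_i^T\hat z_j.$$

Square and sum over $j$. By the operator norm bounds and $\|\hat A-A\|_F^2=o_P(p)$, the right side contributes $o_P(np)\|\Theta\|_F^2$. Therefore

$$\Big(n^{-1}\sum_j|V_j|^2\Big)^{1/2}=o_P(1)\operatorname{rms}(\Theta).$$

*Row equations.* Put $g_i=n^{-1}\sum_j(1,(\xi_j+\delta_j)^T)^T\psi(r_{ij})$, and let $g$ have rows $g_i$. From $\sum_j\hat z_j\psi(\hat r_{ij})=0$, uniformly in $i$,

$$\{S+o_P(1)\}\theta_i=g_i+O\Big(n^{-1}\sum_j|V_j|\Big)=g_i+o_P(1)\operatorname{rms}(\Theta).$$

It follows that $\operatorname{rms}(\Theta)=O_P(1)\operatorname{rms}(g)$, and then that

$$\theta_i=S^{-1}g_i+o_P(1)\{|g_i|+\operatorname{rms}(g)\}.$$

The difference $g_i-n^{-1}\sum_jz_j\psi(e_{ij})$ is an average of $n$ independent terms with second moments $O(E|\delta|^2+p^{-2})=o(1)$. By Lemma 2 and $\sum_j\xi_j=0$, its mean is $(0,p^{-2}B_i^T)^T+o(p^{-2})$. In particular, $E|g_i|^2=O(n^{-1}+p^{-4})$ uniformly in $i$. This proves the expansion of $\hat A$, in root mean square and row by row.

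*Pseudo data.* Put $U=\Psi\Xi/n$. The sample covariance matrix of the pseudo data is $vI+A\Sigma A^T+\mathcal E$, where

$$\mathcal E=AU^T+UA^T+\mathcal E_1,\qquad\|\mathcal E_1\|_{\rm op}=O_P(\sqrt{p/n}+p/n)$$

by (S3). Thus $\|\mathcal E\|_{\rm op}=O_P(p/\sqrt n)$, while the eigenvalue gap is of order $p$. The Davis–Kahan theorem gives $\operatorname{rms}(\tilde A-A)=O_P(n^{-1/2})$.

Write $(A\Sigma A^T+\mathcal E)\tilde A=\tilde A\tilde\Lambda$. Multiplying by $A^T/p$ and by $I-\Gamma$ gives, respectively,

$$\tilde\Lambda=p\Sigma+O_P(p/\sqrt n),\qquad(\tilde A-A)\tilde\Lambda=(I-\Gamma)\mathcal E\tilde A.$$

Now $(I-\Gamma)\mathcal EA=(I-\Gamma)(pU+\mathcal E_1A)$ and $\operatorname{rms}(\Gamma U)=O_P\{(np)^{-1/2}\}$. Hence $\operatorname{rms}(\tilde R)=O_P\{n^{-1}+(np)^{-1/2}\}$, which completes the proof of Theorem 1. The same argument applies to ordinary PCA with Gaussian errors.

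*Corollary 1.* The rows of $U\Sigma^{-1}$ are iid, with mean zero, covariance $v\Sigma^{-1}/n$, and fourth moments $O(n^{-2})$. Thus $\operatorname{rms}(U\Sigma^{-1})^2=\{v\operatorname{tr}\Sigma^{-1}+o_P(1)\}/n$. The cross term with $p^{-2}B\Sigma^{-1}$ is $O_P\{p^{-2}(np)^{-1/2}\}$. This gives the displayed formula, and normality follows from Lindeberg's theorem.

Finally, $\operatorname{rms}(\hat A-\tilde A)=b_*p^{-2}+o_P(n^{-1/2}+p^{-2})$. This is $o_P(n^{-1/2})$ if $n=o(p^4)$. If $\liminf b_*>0$, it is not $o_P(n^{-1/2})$ along any subsequence on which $n/p^4$ stays away from zero. ∎

### S.5 PROOF OF PROPOSITION 1

By scaling, take $\sigma=1$. Let $\varphi$ be the standard normal density and $F_0$ its distribution function.

(i) Put $P_c=2F_0(c)-1$, $s=2c\varphi(c)/P_c$, and $d=1-c\{1-F_0(c)\}/\varphi(c)$. Here $\psi(x)=\max\{-c,\min(x,c)\}/P_c$. Direct integration gives $\alpha=\beta=\zeta=0$ and

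$$v=\frac{1-sd}{P_c},\qquad\nu=\frac{1-s}{P_c^2},\qquad\vartheta=\frac{1-s}{P_c},\qquad\kappa=-s.$$

Therefore

$$K_1=\frac s{2P_c^2}\{(1+sd)^2-4d\}.\tag{S12}$$

This is positive if $d^{-1/2}>1+\sqrt{1-s}$. Since $1-s=E(e^2\mid|e|<c)<c^2/3$, it suffices to show that

$$d=\int_0^\infty e^{-ct}\,te^{-t^2/2}\,dt<\int_0^\infty e^{-ct}\,3te^{-\sqrt3t}\,dt=(1+c/\sqrt3)^{-2}.$$

We use the crossing argument of Karlin and Novikoff (1963). The function $k(t)=te^{-t^2/2}-3te^{-\sqrt3t}$ is positive on an interval $(t_1,t_2)\subset(0,\infty)$ and negative outside its closure. Moreover, $\int k=0$ and $\int tk=\sqrt{\pi/2}-2/\sqrt3>0$. Let $\ell$ be the line that agrees with $e^{-ct}$ at $t_1$ and $t_2$. It has negative slope, and $(e^{-ct}-\ell)k\le0$ by convexity. Hence $\int e^{-ct}k\le\int\ell k<0$.

(ii) We have $E\psi'=-\int\psi f'$, $\alpha=-\frac12\int\psi^2f'$, and $\nu=-\frac13\int\psi^3f'$. Thus every constant is an integral of a power of $\psi$ against $f$ or one of its derivatives. The centering shift lies within $c$ of $z=F_0^{-1}(\tau)$. By dominated convergence, $(K_1,K_2)$ extends continuously in $(\tau,c)$ to $c=0$. There it is computed from $f=\varphi$ and $\psi(x)=(\tau-1\{x<z\})/\varphi(z)$.

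Put $d_0=2\tau-1$ and $y=\tau(1-\tau)z/\varphi(z)$. In the limit,

$$v=\frac{\tau(1-\tau)}{\varphi(z)^2},\qquad\zeta=\frac{d_0v}{\varphi(z)},\qquad\alpha=\frac{d_0}{2\varphi(z)},\qquad\beta=z,$$

and so

$$\varphi(z)^2K_2=\tfrac34d_0^2-2d_0y+\tfrac32y^2=\tfrac32\big(y-\tfrac23d_0\big)^2+\tfrac1{12}d_0^2.$$

This is positive for $\tau\ne1/2$. At $\tau=1/2$ we have $v=\pi/2$, $\nu=\pi/6$, $\kappa=-1$, and $\vartheta=\lambda=0$. Hence $K_1=\pi^2/8-\pi/3>0$. Compactness of $[0.05,0.95]$ gives $c_0$.

(iii) Let $\bar a_3=p^{-1}\sum_ka_k^3$. Then $B_i=K_1a_i^3+K_2\bar a_3a_i^2-\ell_pa_i$ for a convergent sequence $\ell_p$. The limiting polynomial is not identically zero and has at most two nonzero roots. Its mean square under the limiting law is therefore positive. ∎

### S.6 PROOF OF PROPOSITION 2

By (3), column $j$ is fitted with $\rho_{\hat\tau_j,c}$, where $\hat\tau_j=\sum_kw_{j,k}\tau_k$. A Gaussian kernel estimate of a uniformly continuous density is uniformly consistent in probability if $h\to0$ and $ph^2\to\infty$ (Parzen 1962). We apply this to the two groups of variables.

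If $\xi_j=1$, it follows that $\hat\tau_j$ converges in probability to the level $\tau_+$ computed from the density of $0.8N(-s,1)+0.2N(4s,1)$. If $\xi_j=-1$, the limit is $1-\tau_+$ by reflection. Call the limit $\tau_j^*$. The $\hat\tau_j$ are bounded and identically distributed within each type, so $n^{-1}\sum_j|\hat\tau_j-\tau_j^*|=o_P(1)$.

Let $\phi(t)=\varphi\{F_0^{-1}(t)\}$. As $s\to\infty$, the unnormalized weights that define $\tau_+$ tend to $0.8\phi(k/16)$ for $k\le15$, to $0$ for $k=16$, and to $0.2\phi\{(k-16)/4\}$ for $k\ge17$. The first group is symmetric about the level $0.4$ and the last about $0.9$. Their totals satisfy $s_1>4s_2$, as the terms $k=4,8,12$ already sum to $4s_2$. Hence

$$\tau_+\to\frac{0.4s_1+0.9s_2}{s_1+s_2}<\frac12.$$

Fix $s$ so large that $\tau_+<1/2$. The solution $b_0$ of $E\rho'_{\tau_+,c}(e-b_0)=0$ is then negative.

Write a fitted entry as $(a_i+b_0)\xi_j+D_{ij}$. Since $\rho_{1-\tau,c}(u)=\rho_{\tau,c}(-u)$, its loss at level $\tau_j^*$ is

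$$\rho_{\tau_+,c}(\xi_je_{ij}-b_0-\xi_jD_{ij}).$$

The variables $\xi_je_{ij}-b_0$ are iid and satisfy (A3) after rescaling the loss. Changing the signs of columns preserves the rank and norms of $D$, and the matrix $\sum_jz_jz_j^T$. Thus Steps 1 and 2 of Lemma 1, and the row part of Step 3, apply with true loading vector $A+b_01$, up to its normalization.

It remains to replace $\tau_j^*$ by $\hat\tau_j$. This changes the derivative of the loss by at most $|\hat\tau_j-\tau_j^*|$. The sum over $\mathcal S$ in Step 1 therefore changes by $o_P(np)$, and the normalized row gradients in Step 3 change by $o_P(1)$ uniformly. Inequality (S4) holds uniformly over levels in $[0.05,0.95]$. We conclude that $\max_i|\hat a_i-a_i-b_0|=o_P(1)$ for a suitable scaling of $\hat A$.

Since $\sum_ia_i=0$ and $\operatorname{rms}(A)=2s$, the angle converges to $\arctan\{|b_0|/(2s)\}>0$. Consistency of ordinary PCA was shown in Section S.4. ∎
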